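# A short proof of asymptotic normality for kernel estimators of the log odds ratio with sparse data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi and Gao (2011) established the asymptotic normality of a kernel-weighted Mantel–Haenszel estimator of the log odds-ratio function, for independent multinomial tables of bounded size. Their argument combines a bivariate limit theorem with the delta method. We give a simpler, self-contained proof under the same smoothness conditions. The distribution function of the estimator equals the probability that one sum of independent variables is negative, and Lindeberg's theorem then gives the result. The same device proves their theorem on the cross-table-wise estimator. The bandwidth condition $nh^5=O(1)$ is kept, and $nh^3\to\infty$ is relaxed to $nh\to\infty$.

*Keywords:* Estimating function; Kernel smoothing; Odds ratio; Sparse data

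## 1. Introduction

When the association between exposure and disease is studied through many small $2\times2$ tables, the estimator of Mantel and Haenszel (1959) is a standard summary of a common odds ratio. Its behavior for sparse data is well understood (Breslow, 1981; Robins et al., 1986). Hanfelt and Liang (1998) used the underlying estimating function to fit parametric models for a varying odds ratio, and Chen et al. (2011) removed the parametric model by kernel weighting.

At each random point $T_i$, $i=1,\ldots,n$, one observes a table $X_i=(n_{11i},n_{12i},n_{21i},n_{22i})'$ with total $N_i$. Given $T_i=s$, the table is multinomial with positive cell probabilities $P(s)=(p_{11}(s),p_{12}(s),p_{21}(s),p_{22}(s))'$. The target is $g=\log(\omega_1/\omega_2)$, where $\omega_1=p_{11}p_{22}$ and $\omega_2=p_{12}p_{21}$.

The main theorem of Chen et al. (2011, Theorem 2.1) gives the limit law of their table-wise estimator of $g$. They state a joint limit theorem for kernel estimators of $\omega_1$ and $\omega_2$, refer to Fan and Gijbels (1996) and Pagan and Ullah (1999) for the technique, and apply the delta method. Written out, this route needs a law of large numbers for the random denominator, control of the random bias term, a bivariate central limit theorem with its covariance matrix, and a linearization. We know of no other proof. For tables with one subject, the related plug-in estimator has also been treated by a multivariate limit theorem and the delta method (Geenens and Simar, 2010; Hui and Geenens, 2012; Guo et al., 2021).

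Our proof of the main theorem replaces these steps by one scalar central limit theorem. We center the estimator at a ratio of expectations, so that the bias is a deterministic integral, and read its distribution function from the sign of the estimating function. The sign device is classical. It goes back to Geary (1930) and Fieller (1932) for ratios, and Huber (1964) used it for monotone estimating equations. Normal approximation for ratios of sums, with applications to nonparametric regression, was studied by Novak (1996). Working with the variance of the Mantel–Haenszel estimating function is also familiar (Breslow, 1981; Robins et al., 1986), and the kernel integrals are handled in the manner of Parzen (1962). The contribution here is the short proof obtained by combining these ideas.

Section 2 proves both theorems of Chen et al. (2011). Section 3 compares the two asymptotic variances, and Section 4 contains some closing comments. The Appendix gives the assumptions and two elementary lemmas with their proofs.

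## 2. New proofs

Fix a point $t$ interior to the support $\Omega$ of the density $f$ of the $T_i$. Functions written without an argument are evaluated at $t$. For a kernel $K$ and a bandwidth $h$, put
$$K_i=K\{(T_i-t)/h\},\qquad c_2=\int u^2K(u)\,du,\qquad \gamma_0=\int K^2(u)\,du,$$
and let $N=\sum_iN_i$. By dominated convergence,
$$\kappa:=EK_1=h\int K(u)f(t+hu)\,du\sim hf.$$
For a function $\varphi$, define the nonrandom quantities
$$\bar\varphi:=E\{K_1\varphi(T_1)\}/\kappa,\qquad b(\varphi):=\tfrac12\varphi^{(2)}+\varphi^{(1)}f^{(1)}/f.$$
A generic table is written $X=(n_{11},n_{12},n_{21},n_{22})'$, and its total is $k$.

### 2.1. Table-wise equation based estimator

The table-wise estimator is
$$\hat g_{\rm TW}=\log\frac{\sum_iK_i\,n_{11i}n_{22i}/N_i}{\sum_iK_i\,n_{12i}n_{21i}/N_i}.$$
We set it to $+\infty$ if the denominator vanishes, and to $-\infty$ if only the numerator does. The proof shows that these events have probability tending to zero, so the convention is immaterial. Let $M=\sum_i1/N_i$, and define
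$$v:=\frac{b(\omega_1)}{\omega_1}-\frac{b(\omega_2)}{\omega_2},\qquad \delta:=\frac1{p_{11}}+\frac1{p_{12}}+\frac1{p_{21}}+\frac1{p_{22}},\qquad \eta:=\frac1{\omega_1}+\frac1{\omega_2},$$
$$\sigma_n:=\frac{N\{(N-3n+2M)\delta+(n-M)\eta\}}{(N-n)^2}.$$

**Theorem 2.1.** *Under Assumptions 1–5 of the Appendix, let every $N_i\ge2$ and let $nh^5=O(1)$. Then*
$$\sqrt{Nh/\sigma_n}\,\bigl(\hat g_{\rm TW}-g-h^2c_2v\bigr)\xrightarrow{L}\mathcal N(0,\gamma_0/f).$$
*In particular, if $\sigma_n\to\sigma$, then $\sqrt{Nh}\,(\hat g_{\rm TW}-g-h^2c_2v)\xrightarrow{L}\mathcal N(0,\gamma_0\sigma/f)$.*

**Proof.** Put $\bar g=\log(\bar\omega_1/\bar\omega_2)$ and $\tau_n^2=\gamma_0\sigma_n/(Nhf)$. Since $2\le N_i\le K_0$, the positive quantity $\tau_n^2$ is of exact order $(nh)^{-1}$, as is also seen from (4) below. Fix a real $x$ and let
$$y_n(X)=\frac1k\left(\frac{n_{11}n_{22}}{\bar\omega_1}-e^{x\tau_n}\frac{n_{12}n_{21}}{\bar\omega_2}\right),\qquad S_n=\sum_iK_i\,y_n(X_i).$$
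By the definition of the estimator,
$$\hat g_{\rm TW}<\bar g+x\tau_n\quad\Longleftrightarrow\quad S_n<0.\tag{1}$$

We need two moments. Write $(z)_r=z(z-1)\cdots(z-r+1)$. For a multinomial table and $r=\sum r_{ab}$,
$$E\prod_{a,b}(n_{ab})_{r_{ab}}=(k)_r\prod_{a,b}p_{ab}^{r_{ab}},\tag{2}$$
because both sides are the expected number of ordered lists of $r$ distinct subjects falling in prescribed cells. Applying (2) given $T_i$, with $r=2$, yields
$$ES_n=(N-n)\,\kappa\,(1-e^{x\tau_n}).\tag{3}$$

By Lemma 1, $y_n\to y:=(U-V)/k$, where $U=n_{11}n_{22}/\omega_1$ and $V=n_{12}n_{21}/\omega_2$. For a table with probabilities $P(t)$, (2) and $z^2=(z)_2+z$ give
$$EU^2=(k)_4+(k)_3\left(\frac1{p_{11}}+\frac1{p_{22}}\right)+\frac{(k)_2}{\omega_1},\qquad E(UV)=(k)_4,$$
and the analogous formula for $EV^2$. The terms $(k)_4$ cancel in $E(U-V)^2$, so
$$q(k):=Ey^2=\frac{(k)_3\delta+(k)_2\eta}{k^2},\qquad \sum_iq(N_i)=\frac{(N-n)^2\sigma_n}{N}.\tag{4}$$

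Here $q(k)>0$ for $k\ge2$, so Lemma 2 applies, with $s_n=(N-n)hf\tau_n$. By (1) and (3),
$$\Pr(\hat g_{\rm TW}<\bar g+x\tau_n)=\Phi\left(\frac{\kappa}{hf}\cdot\frac{e^{x\tau_n}-1}{\tau_n}\right)+o(1)\longrightarrow\Phi(x),\tag{5}$$
where $\Phi$ is the standard normal distribution function. Finally, Lemma 1 gives $\bar g=g+h^2c_2v+o(h^2)$, and the remainder is $o(\tau_n)$ because $nh^5=O(1)$. □

**Remark 1.** The variance agrees with that of Chen et al. (2011). They define
$$\sigma=\frac{\sigma_{11}}{\omega_1^2}-\frac{2\sigma_{12}}{\omega_1\omega_2}+\frac{\sigma_{22}}{\omega_2^2}$$
through three limits, which are assumed to exist. With $L=2(2N-5n+3M)$, their $\sigma_{11}/\omega_1^2$ is the limit of
$$\frac{N}{(N-n)^2}\left\{(N-3n+2M)\left(\frac1{p_{11}}+\frac1{p_{22}}\right)+\frac{n-M}{\omega_1}-L\right\}.$$
Their $\sigma_{22}/\omega_2^2$ is analogous, and $\sigma_{12}/(\omega_1\omega_2)$ is the limit of $-NL/(N-n)^2$. The terms in $L$ cancel, and hence $\sigma=\lim\sigma_n$. Thus Theorem 2.1 contains their main theorem in full.

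### 2.2. Cross-table-wise equation based estimator

The second estimator is the log odds ratio of the locally averaged table:
$$\hat P=\frac{\sum_iK_iX_i}{\sum_iK_iN_i},\qquad \hat g_{\rm CTW}=\log\frac{\hat p_{11}\hat p_{22}}{\hat p_{12}\hat p_{21}}.$$
Define $\Gamma:={\rm diag}(P)-PP'$ and $d:=(1/p_{11},-1/p_{12},-1/p_{21},1/p_{22})'$. Let $B$ be the vector with entries $b(p_{ab})$, and let $l:=d'B$.

**Theorem 2.2.** *Under Assumptions 1–5 of the Appendix, let $nh^5=O(1)$. Then both $\hat P$ and $\hat g_{\rm CTW}$ are well defined with probability tending to one, and*
$$\sqrt{Nh}\,(\hat P-P-h^2c_2B)\xrightarrow{L}\mathcal N(0,\gamma_0\Gamma/f),$$
$$\sqrt{Nh}\,(\hat g_{\rm CTW}-g-h^2c_2l)\xrightarrow{L}\mathcal N(0,\gamma_0\delta/f).$$

**Proof.** Take $\lambda\in\mathbb R^4$ with entries not all equal, so that $\lambda'\Gamma\lambda>0$. Put $\tau_n^2=\gamma_0\lambda'\Gamma\lambda/(Nhf)$, and apply Lemma 2 to
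$$y_n(X)=\lambda'X-k(\lambda'\bar P+x\tau_n).$$
Now $y=\lambda'(X-kP)$ and $q(k)=k\lambda'\Gamma\lambda$, so $s_n=Nhf\tau_n$. Also $ES_n=-N\kappa x\tau_n$. Therefore
$$\Pr\{\hat P\text{ is defined and }\lambda'(\hat P-\bar P)<x\tau_n\}=\Pr(S_n<0)\longrightarrow\Phi(x).$$
Since $x$ can be arbitrarily large, $\hat P$ is defined with probability tending to one. If the entries of $\lambda$ are equal, both $\lambda'(\hat P-\bar P)$ and $\lambda'\Gamma\lambda$ vanish. The Cramér–Wold theorem thus gives $\sqrt{Nh}(\hat P-\bar P)\xrightarrow{L}\mathcal N(0,\gamma_0\Gamma/f)$. The first limit follows from Lemma 1 and $nh^5=O(1)$.

In particular, $\hat P-P=O_p\{(nh)^{-1/2}\}$. The entries of $\hat P$ are therefore positive with probability tending to one, and Taylor's formula gives
$$\hat g_{\rm CTW}-g=d'(\hat P-P)+O_p\{(nh)^{-1}\}.$$
Since $d'P=0$, we have $d'\Gamma d=\delta$, and the second limit follows. □

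## 3. Variance comparison

The form of $\sigma_n$ makes the two variances easy to compare. Suppose that $2\le N_i\le K_0$ for all $i$. Rearranging its definition gives
$$\sigma_n-\delta=\frac{(NM-n^2)\delta+N(n-M)(\eta-\delta)}{(N-n)^2},\qquad \eta-\delta=\frac{p_{12}+p_{21}}{\omega_1}+\frac{p_{11}+p_{22}}{\omega_2}>0.$$
The Cauchy–Schwarz inequality gives $NM\ge n^2$, and $n-M\ge n/2$. Hence $\sigma_n-\delta\ge(\eta-\delta)/(2K_0)$, so the cross-table-wise estimator has the strictly smaller asymptotic variance. If every table has size $k$, then
$$\sigma_n=\delta+\frac{\eta-\delta}{k-1}.$$
For four equal cell probabilities, the variance ratio is $k/(k-1)$. It is $2$ for tables of size two, and about $1.04$ for the size $25$ used in the simulations of Chen et al. (2011). The bias coefficients $v$ and $l$ differ in general, so this does not order the mean squared errors.

## 4. Discussion

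The proof of Theorem 2.1 rests on the equivalence (1), the exact mean (3) and the second moment (4). Because the estimator is never expanded, there is no random denominator or random remainder to control. The condition $nh^5=O(1)$ enters only when $\bar g$ is replaced by its expansion, and (5) holds without it. The Cramér–Wold theorem and the delta method appear only in Theorem 2.2, where the first assertion concerns a vector and the second a nonlinear function of it.

## Appendix

The conditions below are those of Chen et al. (2011), with $nh\to\infty$ in place of $nh^3\to\infty$. We make explicit that $c_2$ and $\gamma_0$ are finite and that the tables are nonempty, as their formulas require. The kernel need not be bounded or compactly supported.

**Assumptions:**

1. The $T_i$ are independent with a common density $f$. This density is twice continuously differentiable on its compact support $\Omega$, hence bounded, and it is bounded away from zero near $t$. The kernel $K$ is a symmetric density with $c_2<\infty$ and $\gamma_0<\infty$.
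2. The function $g$ and the marginal probabilities $p_{11}+p_{12}$ and $p_{11}+p_{21}$ are twice continuously differentiable near $t$.
3. As $n\to\infty$, $h\to0$ and $nh\to\infty$.
4. The pairs $(T_i,X_i)$ are independent, and given $T_i$ the table $X_i$ is multinomial$(N_i;P(T_i))$.
5. The totals $N_i$ are nonrandom, and $1\le N_i\le K_0$ for a fixed integer $K_0$.

These conditions make $P$ twice continuously differentiable near $t$. Indeed, if $r$ and $c$ denote the two margins, then $p_{11}$ is a root $z$ of
$$\log\frac{z(1-r-c+z)}{(r-z)(c-z)}=g.$$
On the interval where the four cells are positive, the left side has a positive derivative in $z$. The root is therefore unique, and it is a smooth function of $(r,c,g)$ by the implicit function theorem.

**Lemma 1.** *Under Assumptions 1–3, if $\varphi$ is one of the $p_{ab}$ or $\omega_j$, then $\bar\varphi=\varphi(t)+h^2c_2b(\varphi)+o(h^2)$.*

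**Proof.** Let $F(s)=f(s)\{\varphi(s)-\varphi(t)\}$, with $F=0$ outside $\Omega$, and let
$$R(z)=\frac{F(t+z)+F(t-z)}{2z^2}.$$
Since $F(t)=0$, we have $R(z)\to F^{(2)}(t)/2=f\,b(\varphi)$ as $z\to0$. Since $F$ is bounded, so is $R$. The symmetry of $K$ gives
$$\bar\varphi-\varphi(t)=\frac{h^3}{\kappa}\int u^2K(u)R(hu)\,du.$$
Dominated convergence and $\kappa\sim hf$ finish the proof. □

**Lemma 2.** *Let Assumptions 1–5 hold, and let $y_n\to y$ be real functions on the finite set of tables with totals between $1$ and $K_0$. Put $q(k)=Ey(X)^2$ for $X$ multinomial$(k;P(t))$, and suppose that every $q(N_i)>0$. Define*
$$S_n=\sum_iK_i\,y_n(X_i),\qquad s_n^2=h\gamma_0f\sum_iq(N_i).$$
*Then $\Pr(S_n<0)=\Phi(-ES_n/s_n)+o(1)$.*

**Proof.** Let $\xi_i=K_iy_n(X_i)$, and let $C$ bound all $|y_n|$. Then $|E\xi_i|\le C\kappa=O(h)$. By the continuity of $f$ and $P$ at $t$ and dominated convergence,
$$E\xi_i^2=h\int K^2(u)f(t+hu)\,E\{y_n(X_i)^2\mid T_i=t+hu\}\,du=h\{\gamma_0f\,q(N_i)+o(1)\}.$$
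This holds uniformly in $i$, since $N_i$ has finitely many possible values. For the same reason $s_n^2$ is of exact order $nh$. Hence ${\rm Var}(S_n)\sim s_n^2\to\infty$.

We use Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) in the following form. If the $\xi_i$ are independent and ${\rm Var}(S_n)\sim s_n^2$, then $(S_n-ES_n)/s_n\xrightarrow{L}\mathcal N(0,1)$, provided that for each $\varepsilon>0$,
$$\Lambda_n:=s_n^{-2}\sum_iE\bigl[(\xi_i-E\xi_i)^2\,1\{|\xi_i-E\xi_i|>2\varepsilon s_n\}\bigr]\to0.$$
For large $n$, every $|E\xi_i|\le\varepsilon s_n$. The event in the indicator then implies $|\xi_i|>\varepsilon s_n$ and $|\xi_i-E\xi_i|\le2|\xi_i|$. Since $|\xi_i|\le CK_i$,
$$\Lambda_n\le4C^2\Bigl(\sup_s f(s)\Bigr)\frac{nh}{s_n^2}\int_{\{u:\,CK(u)>\varepsilon s_n\}}K^2(u)\,du\longrightarrow0.$$
As $\Phi$ is continuous, $\Pr\{(S_n-ES_n)/s_n<z\}\to\Phi(z)$ uniformly in $z$. Take $z=-ES_n/s_n$. □

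## References

Billingsley, P., 1995. Probability and Measure, 3rd ed. Wiley, New York.

Breslow, N., 1981. Odds ratio estimators when the data are sparse. Biometrika 68, 73–84.

Chen, Z., Shi, N.-Z., Gao, W., 2011. Nonparametric estimation of the log odds ratio for sparse data by kernel smoothing. Statist. Probab. Lett. 81, 1802–1807.

Fan, J., Gijbels, I., 1996. Local Polynomial Modelling and its Applications. Chapman & Hall, London.

Fieller, E.C., 1932. The distribution of the index in a normal bivariate population. Biometrika 24, 428–440.

Geary, R.C., 1930. The frequency distribution of the quotient of two normal variates. J. Roy. Statist. Soc. 93, 442–446.

Geenens, G., Simar, L., 2010. Nonparametric tests for conditional independence in two-way contingency tables. J. Multivariate Anal. 101, 765–788.

Guo, W., Wang, S., Ding, P., Wang, Y., Jordan, M.I., 2021. Multi-source causal inference using control variates. arXiv:2103.16689.

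Hanfelt, J.J., Liang, K.Y., 1998. Inference for odds ratio regression models with sparse dependent data. Biometrics 54, 136–147.

Huber, P.J., 1964. Robust estimation of a location parameter. Ann. Math. Statist. 35, 73–101.

Hui, F.K.C., Geenens, G., 2012. A nonparametric measure of local association for two-way contingency tables. arXiv:1211.3460.

Mantel, N., Haenszel, W., 1959. Statistical aspects of the analysis of data from retrospective studies of disease. J. Natl. Cancer Inst. 22, 719–748.

Novak, S.Yu., 1996. On the distribution of the ratio of sums of random variables. Teor. Veroyatnost. i Primenen. 41, 533–560.

Pagan, A., Ullah, A., 1999. Nonparametric Econometrics. Cambridge University Press.

Parzen, E., 1962. On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065–1076.

Robins, J., Breslow, N., Greenland, S., 1986. Estimators of the Mantel–Haenszel variance consistent in both sparse data and large-strata limiting models. Biometrics 42, 311–323.
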